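\documentclass[10pt,reqno]{amsart}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Sh}{\mathsf{S}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sn}{sn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Area-Minimizing Cones in the Deep Linear Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The matrix Harvey--Lawson cone of Kotwal and Menon is stratified by rank. We prove that the closure of every stratum is area-minimizing. Over the reals, the same holds in corank at least two. Beyond a fixed depth, independent of the width, it also holds in corank one, and every minimal leaf of the real balanced manifold is area-minimizing.
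\end{abstract}

\maketitle

\section{Overview}

Kotwal and Menon \cite{KM} found that the balanced factorizations of positive-definite matrices form a minimal submanifold. For complex matrices it is special Lagrangian, and so it minimizes area. That argument is unavailable in the two settings closest to deep learning, where the weights are real or the rank is low. We prove that global area minimization persists in both.

\subsection{Main results}

Let $\F$ be $\R$ or $\C$. Fix a depth $N\geq3$, a width $d$, and a rank $1\leq r\leq d$. Define
\[
 L^r_\F:=\left\{(W_1,\ldots,W_N)\in M_d(\F)^N\ \middle|\
 \begin{aligned}
 &W_kW_k^*=W_{k+1}^*W_{k+1},\quad 1\leq k<N,\\
 &W_N\cdots W_1\text{ is positive semidefinite of rank }r
 \end{aligned}\right\}.
\]
This is a smooth submanifold, and its closure is the cone
\[
 \cC^r_\F=\{0\}\cup L^1_\F\cup\cdots\cup L^r_\F.
\]
The main theorems of \cite{KM} say that $L^d_\C$ is special Lagrangian and that $L^d_\R$ is minimal. For $d=1$, the set $\cC^1_\C$ is the cone of Harvey and Lawson \cite{HL}.

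We call an $m$-dimensional submanifold $L$ \emph{area-minimizing} if
\begin{equation}\label{eq:min}
 \mathbf M([B]+Z)\geq\mathcal H^m(B)
\end{equation}
for every bounded Borel set $B\subset L$ and every compactly supported integral $m$-cycle $Z$. Here $\mathbf M$ is mass. The coefficients are either $\Z$, with $L$ oriented, or $\Z_2$. Competitors need not be close to $L$ or share its symmetries.

\begin{theorem}\label{thm:complex}
For all $N\geq3$ and $1\leq r\leq d$, the cone $\cC^r_\C$ is an area-minimizing locally integral current without boundary. For $r\geq d-1$, it is calibrated by a form with constant coefficients.
\end{theorem}

The case $r=d$ answers the question, left aside in \cite[\S4]{KM}, whether $L^d_\C$ extends as a special Lagrangian current. That case needs only a dimension count. The content of the theorem lies in the lower strata, whose dimensions are too small for them to be Lagrangian.

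\begin{theorem}\label{thm:real}
For all $N\geq3$ and $1\leq r\leq d-2$, the cone $\cC^r_\R$ is an area-minimizing cycle over $\Z_2$. It is also one over $\Z$ whenever $L^r_\R$ is orientable.
\end{theorem}

The manifold $L^d_\R$ has $2^{N-1}$ connected components. Their images under the isometries $W_N\mapsto QW_N$, $Q\in O_d$, are the leaves of the minimal foliation of the real balanced manifold constructed in \cite{KM}.

\begin{theorem}\label{thm:deep}
There is an absolute constant $N_0$ such that the following hold for all $N\geq N_0$ and all $d\geq2$.
\begin{enumerate}
\item Each component of $L^d_\R$ is area-minimizing over $\Z$ and over $\Z_2$. Hence so is every leaf of the real balanced manifold.
\item The conclusion of Theorem~\ref{thm:real} holds for $r=d-1$.
\end{enumerate}
\end{theorem}

The components in (1) have to be taken separately. Already for $d=1$, their union consists of at least four rays from one point, which does not minimize length over $\Z_2$. Statement (2) is false at depth two (Remark~\ref{rem:det}). We do not compute $N_0$, and we leave open the real cases with $r\geq d-1$ and $3\leq N<N_0$.

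\subsection{Balancedness, rank and depth}

The quadratic equations defining $L^r_\F$ express \emph{balancedness} in the Deep Linear Network (DLN). Gradient flow preserves them \cite{ACH}, and on balanced networks it also preserves the rank \cite{BRTW}; see \cite{Menon} for a survey. The balanced networks of rank $r$ therefore form an invariant manifold for training. This manifold is the union of the images of $L^r_\F$ under $W_N\mapsto QW_N$, with $Q$ unitary or orthogonal. In the cases above, it is thus swept out by area-minimizing cones.

Depth enters the proofs through a competition of two effects. The volume of a group orbit grows like $\prod_{a<b}(p_a^N-p_b^N)$ in the singular values $p_a$ of a real layer, which favors minimization. On the other hand, a rotation that varies slowly along the network moves the weights very little, which creates curvature of order $\sqrt N$. Both effects contribute at order $N$ to the Jacobian of the retraction that we construct. Theorem~\ref{thm:deep} holds because of the values of the leading constants, which we estimate uniformly in the width.

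\subsection{Relation to other minimizing cones}

\begin{remark}[Determinantal varieties]\label{rem:det}
At depth two, $\cC^r_\F=\{(W,W^*):\operatorname{rank}W\leq r\}$ is congruent to a determinantal variety. Over $\C$ it minimizes by Wirtinger's inequality. Over $\R$, Kerckhove and Lawlor \cite{KL} proved that it minimizes for $r\leq d-2$ and does not for $r=d-1$. Cui, Jiao and Zhu \cite{CJZ} showed that the latter cone is unstable, and completed the classification for rectangular matrices. Related results cover Pfaffian varieties \cite{CJX} and rank-one tensors \cite{Cui}. Theorem~\ref{thm:real} carries the Kerckhove--Lawlor theorem for square matrices to every depth. Theorem~\ref{thm:deep} shows that depth removes its exceptional case.
\end{remark}

\begin{remark}[Retractions]
The use of an area-nonincreasing retraction on a wedge around a cone is due to Lawlor \cite{La91,La98}. His curvature criterion requires a smooth link, which we have when $r=1$. In higher rank we shrink the singular values individually, in the spirit of \cite{KL}. The new work is the control of the wedge and of the curvature, which now couple all the layers. For the wedge we use a quadratic inequality of the kind that characterizes Federer's reach \cite{Fe59}. Splitting the metric into blocks indexed by pairs of singular values follows \cite{MY,KM}.
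\end{remark}

\subsection{Organization of the paper}

Section~\ref{sec:strata} describes the strata and estimates their reach and curvature. Section~\ref{sec:retraction} constructs the retraction. In Section~\ref{sec:proofs} we prove \eqref{eq:min} in each case, and in Section~\ref{sec:closures} we pass to the closures.

\section{Geometry of the rank strata}\label{sec:strata}

\subsection{Coordinates}

Set $\beta=\dim_\R\F$ and $s=d-r$. When $\F=\R$, the words Hermitian, skew and unitary take their real meanings. We write $|\cdot|$ for Euclidean and Hilbert--Schmidt norms, and $\|\cdot\|$ for the operator norm. Matrices of size $r\times r$ are padded with zeros when needed. The term $o(1)$ tends to zero as $N\to\infty$, uniformly in all other variables.

Layer indices $k$ are read modulo $N$. For sequences of matrices $X,Y$, put
\[
 (X\cdot Y)_k=X_kY_k-Y_kX_{k-1},\qquad(\Sh Y)_k=Y_{k-1},\qquad\Delta(B)=(B,\ldots,B).
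\]
The sequence of $(a,b)$ entries of $Y$ is denoted by $Y_{ab}\in\F^N$.

By \cite[\S4]{KM}, whose argument also applies over $\R$, a balanced tuple has the form $W_k=V_kP'V_{k-1}^*$ with $P'\geq0$, $V_k$ unitary and $V_0=I$. If the product $V_NP'^N$ is positive semidefinite, then $V_NP'=P'$, so we may take $V_N=I$. Diagonalizing $P'$, we find that $L^r_\F$ consists of the tuples
\begin{equation}\label{eq:coords}
 W_k=V_kPV_{k-1}^*,\quad k\in\Z/N,\qquad P=\diag(p_1,\ldots,p_r),\quad p_1\geq\cdots\geq p_r>0.
\end{equation}
We set $p_a=0$ for $a>r$. The images of the $W_k$ exhibit $L^r_\F$ as a smooth bundle over a product of Grassmannians, whose fiber is the full-rank stratum of width $r$.

For the rest of this section and the next, we are in one of two cases. Either $r<d$ and $L:=L^r_\F$, or we are in the \emph{leaf case}: $\F=\R$, $r=d\geq2$, and $L$ is the component on which all $\det W_k>0$. The other components are congruent to this one. Put
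\[
 q=\min(r,d-1),\qquad p=p_q.
\]
Let $L^\circ\subset L$ be the open set of full measure on which $p_1,\ldots,p_r$ are distinct. By \eqref{eq:coords}, pointwise computations may be done at $x=\Delta(P)$.

We use the unitary Fourier transform on $\Z/N$, with frequencies $\vartheta\in\frac{2\pi}N\Z\cap(-\pi,\pi]$. It turns $\Sh$ into $e^{-i\vartheta}$, and
\begin{equation}\label{eq:entries}
 (X\cdot x)_{ab}=(p_b-p_a\Sh)X_{ab}.
\end{equation}
Let $\sn\vartheta=|\sin\vartheta|$ if $\cos\vartheta\geq0$, and $\sn\vartheta=1$ otherwise. For $\lambda,\mu\geq0$,
\begin{equation}\label{eq:symbol}
 |\lambda-\mu e^{i\vartheta}|\geq\max(\lambda,\mu)\sn\vartheta,\qquad
 |\lambda-\mu e^{i\vartheta}|\geq\sqrt{\lambda\mu}\,|1-e^{i\vartheta}|.
\end{equation}
Since $\sn^{-2}\vartheta\leq1+\vartheta^{-2}$, we have
\begin{equation}\label{eq:g}
 g_0:=\frac1N\sum_{\vartheta\neq0}\sn^{-2}\vartheta\leq\frac{N-1}N+\frac N{12},\qquad
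 g_1:=\frac1N\max_{\vartheta\neq0}\sn^{-2}\vartheta\leq\frac1N+\frac N{4\pi^2}.
\end{equation}

\begin{lemma}\label{lem:tangent}
The submanifold $L$ is minimal. Its tangent space at $x$ is the orthogonal sum of
\begin{align*}
 T_0&=\{\Delta(B):B\in M_r(\F)\text{ Hermitian}\},\\
 T_1&=\{X\cdot x:X_k\in M_r(\F)\text{ skew},\ \textstyle\sum_kX_k=0\},\\
 T_2&=\left\{\begin{pmatrix}0&\eta_{k-1}^*\\ \eta_k&0\end{pmatrix}_{k}:\eta_k\in M_{s\times r}(\F)\right\}.
\end{align*}
The normal vectors at $x$ are
\begin{equation}\label{eq:normal}
 \nu_k=\begin{pmatrix}z_k&-w_{k-1}^*\\ w_k&n_k\end{pmatrix},\qquad z=H\cdot x+\Delta(K),
\end{equation}
where the $H_k\in M_r(\F)$ are Hermitian with sum zero, $K$ is skew, and $w_k,n_k$ are arbitrary.
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:coords} shows that the tangent space is spanned by $T_0$ and the vectors $X\cdot x$ with $X_k\in M_d(\F)$ skew. The lower right block of $X$ contributes nothing, its off-diagonal blocks give $T_2$, and a constant upper left block gives an element of $T_0$. For any Hermitian sequence $H$, \eqref{eq:coords} implies
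\begin{equation}\label{eq:quadric}
 \langle H\cdot y,y\rangle=\sum_k\Tr H_k(y_ky_k^*-y_{k+1}^*y_{k+1})=0,\qquad y\in L.
\end{equation}
Hence $H\cdot x$ is normal. By \eqref{eq:entries}, the map $Y\mapsto Y\cdot x$ is a bijection on sequences in $M_r(\F)$ with sum zero. This gives \eqref{eq:normal}.

For minimality we adapt the symmetry argument of \cite{KM}. The isometries $\Sh$ and $(W_k)\mapsto(W_{1-k}^*)$ preserve $L$ and fix $x$. So the mean curvature at $x$ is $\Delta(B)$ for a Hermitian $B\in M_d(\F)$. Such a vector is orthogonal to \eqref{eq:normal} except for its lower right block. That block vanishes too, because the change of basis by $\diag(I_r,-I_s)$ at a single index $k$ also fixes $x$.
\end{proof}

\begin{lemma}\label{lem:volume}
Put $t_a=p_a^N$ and $e=\beta s+(\beta-2)(1-1/N)$. The volume element of $L^\circ$ is
\[
 \prod_{a\leq r}t_a^{e}\prod_{a<b\leq r}(t_a-t_b)^\beta\,dt\,dV,
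\]
where $dV$ is an invariant measure in the unitary variables, independent of $t$.
\end{lemma}

\begin{proof}
The variations of $P$ and the vectors $X\cdot x$ coming from different unordered pairs $\{a,b\}$ are mutually orthogonal. For $a<b\leq d$ with $a\leq r$, the pair contributes the squared norm $2|(p_b-p_a\Sh)X_{ab}|^2$, and $|\det(p_b-p_a\Sh)|=t_a-t_b$. Over $\C$, each diagonal entry contributes a further factor $p_a^{N-1}$, up to a constant. Finally, $dp_a=N^{-1}t_a^{1/N-1}dt_a$.
\end{proof}

\subsection{Reach}

\begin{proposition}\label{prop:reach}
For $y\in L$ and $\nu$ normal at $x$,
\begin{equation}\label{eq:reach}
 2|\langle\nu,y-x\rangle|\leq\sqrt R\,\frac{|\nu|}p\,|y-x|^2,
\end{equation}
where $R$ does not depend on $d$, $x$ or $y$. If $r<d$, we may take
\begin{equation}\label{eq:R}
 R=\max\left(\frac{N^2-1}{6N},\frac{N-1}N\right)+\frac\beta{2N}\cot^2\frac\pi N+\frac56-\frac1N.
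\end{equation}
For $\F=\R$, including the leaf case, we may take $R=\bigl(\frac16+\frac1{2\pi^2}+o(1)\bigr)N$.
\end{proposition}

\begin{proof}
Write $E=y-x$. Since $L$ is a cone, $\langle\nu,E\rangle=\langle\nu,y\rangle$. If \eqref{eq:reach} holds for several mutually orthogonal normal vectors, then it holds for their sum with the sum of the constants $R$. We first assume $r<d$ and treat the four parts of \eqref{eq:normal} in turn.

Write $y_k=V_k\Lambda V_{k-1}^*$ with $\Lambda$ positive diagonal of size $r$. Let $\alpha_k$ and $\xi_k$ be the upper left and lower left blocks of $V_k$. The upper right block has norm $|\xi_k|$. From $E_kV_{k-1}=V_k\Lambda-PV_{k-1}$ and $\Lambda^2+p^2\geq2p\Lambda$, we get
\[
 |E|^2\geq\delta_1^2+\delta_2^2,\qquad
 \delta_1^2:=\sum_k|\alpha_k\Lambda-P\alpha_{k-1}|^2,\qquad
 \delta_2^2:=2p\sum_k|\xi_k\Lambda^{1/2}|^2.
\]

\emph{The part $n$.} A cycle can be colored with three colors, so $\sum c_kc_{k-1}\leq\frac13(\sum c_k)^2$ for $c_k\geq0$. Taking $c_k=|\xi_k\Lambda^{1/2}|^2$ gives
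\[
 2\Bigl|\sum_k\langle n_k,\xi_k\Lambda\xi_{k-1}^*\rangle\Bigr|\leq\frac{|n|}{\sqrt3\,p}\,\delta_2^2.
\]
This part contributes $\frac13$ to $R$.

\emph{The part $w$.} Its norm is $\sqrt2|w|$, and its inner product with $y$ is
\[
 \sum_k\langle w_k,\xi_k\Lambda(\alpha_{k-1}-\alpha_{k+1})^*\rangle.
\]
By \eqref{eq:symbol}, the sequence $(\alpha_k-\alpha_{k-1})\Lambda^{1/2}$ has squared norm at most $\delta_1^2/p$. Since its sum is zero, any two of its terms add up to a matrix of squared norm at most $(2-4/N)\delta_1^2/p$. The inner product is therefore at most $|w|\sqrt{1-2/N}\,\delta_1\delta_2/p$ in absolute value. This part contributes $\frac12-\frac1N$.

\emph{The part $\Delta(K)$.} Its norm is $\sqrt N|K|$. Let $v=(v_k)$ be one column of $\alpha$, and let $\lambda$ be the corresponding entry of $\Lambda$. Put $\omega_a=|\lambda-p_ae^{-i\vartheta}|$. Frequency $\vartheta$ of this column contributes $\delta^2:=\sum_a\omega_a^2|\hat v_a|^2$ to $\delta_1^2$. Since $\hat v^*K\hat v$ is imaginary, its contribution to $2\langle\Delta(K),y\rangle$ vanishes for $\vartheta=0$, and otherwise has modulus
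\begin{equation}\label{eq:K}
 2\lambda|\sin\vartheta|\,|\hat v^*K\hat v|
 \leq\sqrt{\beta/2}\,|K|\,\delta^2\max_{K_{ac}\neq0}\frac{2\lambda|\sin\vartheta|}{\omega_a\omega_c}.
\end{equation}
Here we applied $\|K'\|\leq\sqrt{\beta/2}\,|K'|$ to the skew matrix $K'_{ac}=K_{ac}/(\omega_a\omega_c)$. By the second inequality in \eqref{eq:symbol}, the maximum is at most $\cot(\pi/N)/p$. This part contributes $\frac\beta{2N}\cot^2\frac\pi N$.

\emph{The part $H\cdot x$.} Applying \eqref{eq:quadric} to $x$ and $y$ gives
\begin{equation}\label{eq:H}
 2|\langle H\cdot x,E\rangle|=|\langle H\cdot E,E\rangle|
 \leq|E|^2\max_{k,\ |v|=|v'|=1}|v^*H_kv-v'^*H_{k-1}v'|.
\end{equation}
With $c=|v^*v'|^2$, we have $|vv^*-e^{i\vartheta}v'v'^*|^2=2(1-c)+c|1-e^{i\vartheta}|^2$. By \eqref{eq:entries}, \eqref{eq:symbol} and Cauchy--Schwarz,
\[
 |v^*H_kv-v'^*H_{k-1}v'|^2\leq\frac{|H\cdot x|^2}{p^2}\,\frac1N\sum_{\vartheta\neq0}\left(\frac{2(1-c)}{|1-e^{i\vartheta}|^2}+c\right).
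\]
The identity $\sum_{\vartheta\neq0}|1-e^{i\vartheta}|^{-2}=(N^2-1)/12$ now gives the first term of \eqref{eq:R}. This completes the case $r<d$.

\emph{The leaf case.} Now $p=p_{d-1}$, and $p_d$ may be arbitrarily small. In \eqref{eq:K} we have $a\neq c$, so one of these indices is less than $d$. The first inequality in \eqref{eq:symbol} gives $\omega_a\omega_c\geq\lambda|\sin\vartheta|\,p\sn\vartheta$. Hence $\Delta(K)$ contributes at most $2g_1=(\frac1{2\pi^2}+o(1))N$.

Let $\nu'=\nu-\Delta(K)$ and $c_k=(\nu'_k)_{dd}$, so that $\sum c_k=0$. We write $\nu'=(c_kI)_k+H\cdot x$ with a new symmetric sequence $H$ of sum zero, for which $H_{dd}=0$.

The first summand is controlled by the condition $\det y_k>0$. Let $Q=V_kV_{k-1}^T\in SO_d$. The symmetric part of $I-Q$ is positive semidefinite, and its nonzero eigenvalues have even multiplicity. So $1-Q_{dd}\leq\frac12\Tr(I-Q)$, which gives $\langle I-Q,P\rangle\geq\frac p4|I-Q|^2$. Therefore
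\[
 0\leq\Tr\Lambda-\Tr y_k=\langle Q-I,P+E_k\rangle\leq|E_k|^2/p.
\]
Since $\sum c_k=0$, it follows that $2|\sum_kc_k\Tr y_k|\leq2|\nu'||E|^2/p$.

For the second summand we use \eqref{eq:H}. We have
\[
 \hat H_{ab}=\frac{\hat\nu'_{ab}}{p_b-p_ae^{-i\vartheta}}\quad(a\neq b),\qquad
 \hat H_{aa}=\frac{\hat\nu'_{aa}-\hat\nu'_{dd}}{p_a(1-e^{-i\vartheta})}\quad(a<d).
\]
As $|1-e^{i\vartheta}|\leq2\sn\vartheta$, the diagonal and off-diagonal parts of $H_k-H_{k-1}$ each have operator norm at most $2|\nu'|/p$. It remains to bound $\langle M,H_k\rangle$ for $M=vv^T-v'v'^T$. With $\tau_a=p/p_a$, Cauchy--Schwarz gives
\[
 \langle M,H_k\rangle^2\leq g_0\frac{|\nu'|^2}{p^2}
 \Biggl[\sum_{(a,b)\neq(d,d)}\tau_{\min(a,b)}^2M_{ab}^2+\Bigl(\sum_{a<d}\tau_aM_{aa}\Bigr)^2\Biggr].
\]
The bracket is convex on the simplex $0\leq\tau_1\leq\cdots\leq\tau_{d-1}=1$. At a vertex, $\tau$ is the indicator of a set $\{j,\ldots,d-1\}$. Let $M'$ be the principal submatrix of $M$ on the complement of that set. Since $\Tr M=0$, the bracket is then at most $|M|^2-|M'|^2+(\Tr M')^2$. The matrix $M'$ has at most one eigenvalue of each sign, so $(\Tr M')^2\leq|M'|^2$. The bracket is thus at most $|M|^2\leq2$.

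In total, $\nu'$ contributes at most $(\sqrt{2g_0}+6)^2\leq(\frac16+o(1))N$.
\end{proof}

\subsection{Curvature}

Let $A$ be the shape operator of $L$ for a normal vector $\nu$ at $x$. Define
\[
 \Sigma=\sum_{a<r}p_a^{-2}\quad\text{if }\F=\R,\qquad
 \Sigma=\sum_{a\leq r}p_a^{-2}\quad\text{if }\F=\C.
\]
For each $a\leq r$,
\begin{equation}\label{eq:Sigma}
 \sum_{c\leq r}\max(p_a,p_c)^{-2}\leq\Sigma,\qquad\text{with $c=a$ omitted if $\F=\R$.}
\end{equation}

\begin{proposition}\label{prop:curv}
If $r<d$, then
\[
 |A|^2\leq\beta|\nu|^2\Bigl[\max\Bigl(\frac12,\,s\cos^2\frac\pi N\Bigr)p^{-2}+2(g_0+g_1)\Sigma\Bigr].
\]
\end{proposition}

\begin{proof}
For skew $X$, the field $y\mapsto X\cdot y$ is tangent to $L$. Hence, for tangent $v$,
\begin{equation}\label{eq:A}
 \langle A(X\cdot x),v\rangle=\langle\nu,X\cdot v\rangle=-\langle X\cdot\nu,v\rangle.
\end{equation}
Let $A_{ij}:T_j\to T_i$ be the blocks of $A$. We have $A_{00}=0$ because $L$ contains a neighborhood of $x$ in $T_0$. We have $A_{02}=0$ because an off-diagonal $X$ maps $T_0$ into $T_2$.

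A vector $v\in T_2$ has $|v|^2=2|\eta|^2$, and equals $X\cdot x$ for the off-diagonal $X$ with lower left block $\eta_kP^{-1}$. Using $z_k+z_{k+1}^*=P(H_{k+1}-H_{k-1})$ in \eqref{eq:A}, we find
\[
 \langle Av,v\rangle=2\sum_k\langle n_k,\eta_kP^{-1}\eta_{k-1}^*\rangle-\sum_k\langle H_{k+1}-H_{k-1},\eta_k^*\eta_k\rangle.
\]
Since $N\geq3$, these terms occupy different blocks in the index $k$. With \eqref{eq:symbol}, this gives
\begin{align}
 |A_{22}|^2&=\frac\beta2|n|^2\sum_{a\leq r}p_a^{-2}+\frac{\beta s}4\sum_k|H_{k+1}-H_{k-1}|^2\notag\\
 &\leq\frac\beta2|n|^2(p^{-2}+\Sigma)+\beta s\cos^2\frac\pi N\,\frac{|z|^2}{p^2}.\label{eq:A22}
\end{align}

Now choose $X$ so that $X\cdot x$ is a standard Gaussian vector in $T_1$. The sequences $X_{ac}$ are independent for different pairs $\{a,c\}$, and $X_{aa}=0$ over $\R$. Each of the others has Fourier variances $\frac\beta2|p_c-p_ae^{-i\vartheta}|^{-2}$ for $\vartheta\neq0$. By \eqref{eq:symbol} and \eqref{eq:Sigma}, for any sequence $Y$ of matrices with $r$ rows,
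\[
 \E\sum_k|X_kY_k|^2\leq\frac\beta2g_0\Sigma|Y|^2,\qquad
 \frac1N\,\E\Bigl|\sum_kX_kY_k\Bigr|^2\leq\frac\beta2g_1\Sigma|Y|^2.
\]
The same bounds hold for multiplication on the right. From \eqref{eq:A} we obtain
\begin{equation}\label{eq:A21}
\begin{gathered}
 |A_{11}|^2+|A_{01}|^2\leq\E|X\cdot z|^2\leq2\beta g_0\Sigma|z|^2,\\
 |A_{01}|^2\leq\frac1N\,\E\Bigl|\sum_k(X\cdot z)_k\Bigr|^2\leq2\beta g_1\Sigma|z|^2,\qquad
 |A_{21}|^2\leq\beta g_0\Sigma|w|^2.
\end{gathered}
\end{equation}
The proposition follows, since $|\nu|^2=|z|^2+2|w|^2+|n|^2$ and $g_0+g_1\geq1$.
\end{proof}

This estimate is too weak for Theorem~\ref{thm:deep}, which needs the following leading constant.

\begin{proposition}\label{prop:sharp}
If $\F=\R$, $s\leq1$ and $x\in L^\circ$, then
\[
 |A|^2\leq\Bigl(\frac1{\pi^2}+o(1)\Bigr)N|\nu|^2\sum_{a\leq q}p_a^{-2}.
\]
\end{proposition}

\begin{proof}
When $s=1$, the block $A_{22}$ is of lower order by \eqref{eq:A22}. The blocks $A_{21}$ and $A_{12}$ contribute at most $g_0\Sigma\cdot2|w|^2$ by \eqref{eq:A21}, and $\frac1{12}<\pi^{-2}$. So it suffices to bound the squared norm of the compression of $A$ to $T_0\oplus T_1$ by $(\pi^{-2}+o(1))N\Sigma|z|^2$.

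That space is the orthogonal sum of the lines through $\Delta(e_ae_a^T)$ and the spaces $T_{\{a,c\}}$, $a\neq c$. Here $T_{\{a,c\}}$ consists of the vectors $X\cdot x$ with $X$ skew and supported on the entries $ac$ and $ca$, with no condition on its sum. Because the $p_a$ are distinct, we may also absorb $K$ and write $z=H\cdot x$ with $H$ symmetric.

\emph{Blocks involving a line.} The line indexed by $a$ couples only to the spaces $T_{\{a,b\}}$, through $\langle z,X\cdot\Delta(e_ae_a^T)\rangle$. The constant part of $X$ contributes nothing to this expression. By \eqref{eq:symbol}, the squared norm of the block is at most $g_1(|z_{ab}|^2+|z_{ba}|^2)\max(p_a,p_b)^{-2}$. All these blocks and their transposes together contribute at most
\begin{equation}\label{eq:line}
 4g_1\sum_{a\neq b}|z_{ab}|^2\max(p_a,p_b)^{-2}.
\end{equation}

\emph{The remaining blocks.} For $v=X\cdot x$ we have $v_{aa}=0$ and $\Sh^{-1}v_{ca}=B_{ac}v_{ac}$, where
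\[
 B_{ac}=(p_c-p_a\Sh^{-1})(p_c-p_a\Sh)^{-1}
\]
is an orthogonal operator on $\R^N$. Regard $H_{ab}$ as a multiplication operator on $\R^N$. Differentiating \eqref{eq:quadric} twice gives
\[
 \langle Av,v\rangle=-\langle H\cdot v,v\rangle=\sum_c\sum_{a,b\neq c}\langle v_{ac},M_{abc}v_{bc}\rangle,\qquad
 M_{abc}=B_{ac}^TH_{ab}B_{bc}-H_{ab}.
\]
The map $v\mapsto\sqrt2\,v_{ac}$ is an isometry from $T_{\{a,c\}}$ to $\R^N$. So these blocks contribute at most
\begin{equation}\label{eq:pairs}
 \frac14\sum_{a,b,c\text{ distinct}}|M_{abc}|^2+\frac12\sum_{a\neq c}|M_{aac}|^2.
\end{equation}

Take $a,b,c$ distinct. Put $\omega=p_c-p_ae^{-i\vartheta}$ and $\omega'=p_c-p_be^{-i(\vartheta-\phi)}$. The entry of $M_{abc}$ between the frequencies $\vartheta$ and $\vartheta-\phi$ has modulus
\[
 \frac{|\hat H_{ab}(\phi)|}{\sqrt N}\left|\frac{\bar\omega}\omega-\frac{\bar\omega'}{\omega'}\right|
 \leq\frac{2|\hat H_{ab}(\phi)|\,|\omega-\omega'|}{\sqrt N\max(|\omega|,|\omega'|)}
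 =\frac{2|\hat z_{ab}(\phi)|}{\sqrt N\max(|\omega|,|\omega'|)},
\]
and it vanishes when $\vartheta=\phi=0$. For $\phi\neq0$,
\[
 \sum_\vartheta\min\bigl(\sn^{-2}\vartheta,\sn^{-2}(\vartheta-\phi)\bigr)\leq Ng_0+1.
\]
To see this, regard the terms as edges of the cycles of translation by $\phi$, and bound each edge by the value at its head. The cycle through $0$ contains a point $\vartheta_*$ with $\sn\vartheta_*=1$; orient both of its arcs from $0$ to $\vartheta_*$. Then $0$ is never a head, and only $\vartheta_*$ is a head twice. With $j=\max(a,b)$, we conclude that
\begin{equation}\label{eq:triple}
 \tfrac14|M_{abc}|^2\leq(g_0+1/N)\,|z_{ab}|^2\max(p_j,p_c)^{-2}.
\end{equation}

Finally, $|M_{aac}|=|[B_{ac},H_{aa}]|$. Let $\lambda=e^{-\tau}<1$ be the ratio of the smaller of $p_a,p_c$ to the larger, and put
\[
 C=\frac{1-\lambda^2}{1-\lambda^N}\sum_{j=0}^{N-1}\lambda^j\Sh^j,\qquad B=C-\lambda\Sh^{-1}.
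\]
Then $B_{ac}=B$ if $p_a<p_c$, and $B_{ac}=\Sh^{-2}B^T$ if $p_a>p_c$. Summing a geometric series, with $\mathsf t=\tanh\tau$, gives
\[
 |[C,H_{aa}]|^2=\lambda^2\sum_{\phi\neq0}
 \frac{\mathsf t\coth(N\tau/2)}{\sin^2\frac\phi2+\mathsf t^2\cos^2\frac\phi2}\,\frac{|\hat z_{aa}(\phi)|^2}{p_a^2}.
\]
The numerator of the first fraction is at most $\mathsf t\coth(N\mathsf t/2)\leq\frac2N(1+N^2\mathsf t^2/12)$. Its denominator is at least $\sin^2\frac\pi N\,(1+\mathsf t^2\cot^2\frac\pi N)$. For large $N$ we have $\cot^2\frac\pi N\geq N^2/12$, so the fraction is at most $2/(N\sin^2\frac\pi N)$. Since $|[\Sh^{-1},H_{aa}]|=|z_{aa}|/p_a$, in both cases
\begin{equation}\label{eq:double}
 \frac12|M_{aac}|^2\leq\frac12\left(\frac{\sqrt2}{\sqrt N\sin\frac\pi N}+3\right)^2|z_{aa}|^2\max(p_a,p_c)^{-2}.
\end{equation}
Each of the constants in \eqref{eq:line}, \eqref{eq:triple} and \eqref{eq:double} is at most $(\pi^{-2}+o(1))N$. Add \eqref{eq:line} and \eqref{eq:pairs}, and apply \eqref{eq:Sigma}, with the index $\max(a,b)$, to the coefficient of each $|z_{ab}|^2$.
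\end{proof}

\section{The retraction}\label{sec:retraction}

Fix $\kappa>R$ and $1\leq\gamma\leq N/2$. For $x\in L$ and a normal vector $\nu$ at $x$, put
\[
 \rho=|\nu|,\qquad u_a=\kappa\rho^2/p_a^2\quad(a\leq q),\qquad u=u_q=\max_au_a.
\]
Applying \eqref{eq:reach} along curves through $x$ gives
\begin{equation}\label{eq:opnorm}
 \|A\|^2\leq Ru/\kappa.
\end{equation}
So $(x,\nu)\mapsto x+\nu$ is a local diffeomorphism on $\{u<1\}$. It is also injective there. Indeed, if $x+\nu=y+\nu'$, then \eqref{eq:reach} at both points gives
\[
 |y-x|^2=\langle\nu,y-x\rangle+\langle\nu',x-y\rangle\leq\sqrt{R/\kappa}\,|y-x|^2.
\]
Thus $(x,\nu)$ are coordinates on the open wedge $U=\{x+\nu:x\in L^\circ,\ u<1\}$.

Let $h(u)=(1-u)^\gamma$. Define $\psi_\rho(x)$ by keeping the unitary factors of $x$ in \eqref{eq:coords} and replacing the eigenvalues $t_a=p_a^N$ of the product by
\begin{equation}\label{eq:psi}
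 t_a'=t_d+(t_a-t_d)\,h(u_a),\qquad a\leq q.
\end{equation}
Here $t_d=0$ if $r<d$. In the leaf case $t_d$ is positive and is left unchanged, so the other eigenvalues are drawn toward it. Set
\[
 \Pi(x+\nu)=\psi_{|\nu|}(x).
\]
To state the estimate, put $\varepsilon=1-2\gamma/N$ and
\begin{align*}
 \sigma(u)&=(1-u)^{\gamma-1}(1-\varepsilon u),\\
 F(u,\delta)&=(1-u)^{2\gamma e_++2\gamma-2}\Bigl[(1-\varepsilon u)^2+(1+\delta)\frac{4\kappa\gamma^2}Nu\Bigr],
\end{align*}
where $e_+=\max(e,0)$ and $e$ is as in Lemma~\ref{lem:volume}.

\begin{proposition}\label{prop:criterion}
The map $\Pi:U\to L^\circ$ is a smooth retraction. Its Jacobian $J=\det(d\Pi\,d\Pi^T)^{1/2}$ satisfies
\begin{equation}\label{eq:J}
 J^2\leq\det(I-A)^{-2}\,F\Bigl(u,\frac{g_1u}\kappa\Bigr)\prod_{a<q}\sigma(u_a)^{2(q-a)}F(u_a,0).
\end{equation}
If $J\leq1$ on $U$, then $L$ is area-minimizing over $\Z_2$, and over $\Z$ if it is oriented.
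\end{proposition}

\begin{proof}
With $\tau=1-t_d/t_a\in(0,1]$, we have
\begin{equation}\label{eq:deriv}
 0<\frac{\partial t_a'}{\partial t_a}=h(u_a)+\tau\frac{2u_a}N|h'(u_a)|\leq\sigma(u_a)\leq1.
\end{equation}
The function $\sigma$ is decreasing. Hence $0<t_a'-t_b'\leq\sigma(u_a)(t_a-t_b)$ for $a<b\leq q$. So $\Pi$ takes values in $L^\circ$, and it is smooth because $\rho^2$ is. Lemma~\ref{lem:volume} now gives
\begin{equation}\label{eq:detpsi}
 \det d\psi_\rho\leq\prod_{a\leq q}h(u_a)^{e_+}\sigma(u_a)^{1+q-a}.
\end{equation}
For $r<d$ this uses $e\geq0$. In the leaf case $-1<e<0$ and $t_a'\geq h(u_a)t_a$, and the factor $(t_a'/t_a)^e$ is absorbed by the factor $h(u_a)$ from the pair $(a,d)$.

The vector $\zeta=(d\psi_\rho)^{-1}\partial_\rho\psi_\rho$ has the form $\Delta(\diag(\zeta_a))$, with all $\zeta_a\leq0$ and $\zeta_a=0$ for $a>q$. From \eqref{eq:psi} and \eqref{eq:deriv},
\[
 N\zeta_a^2=\frac{4\kappa u_a}N\left(\frac{\tau|h'(u_a)|}{h(u_a)+\tau\frac{2u_a}N|h'(u_a)|}\right)^2
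 \leq G(u_a),\qquad G(u):=\frac{4\kappa\gamma^2}N\frac u{(1-\varepsilon u)^2},
\]
because the middle expression increases with $\tau$.

We next bound $A\zeta$, which lies in $T_1$. Let $X\cdot x\in T_1$. If $X$ is diagonal, then $X\cdot\zeta$ is tangent. If $X$ is supported on a pair $a<b$, then modulo tangent vectors
\[
 X\cdot\zeta\equiv(\zeta_b-\zeta_ap_b/p_a)\,X\cdot\Delta(e_be_b^*),
\]
and the coefficient has modulus at most $\max_c|\zeta_c|$. Different pairs give orthogonal vectors. Since $p_a\geq p$ and $G$ is increasing, \eqref{eq:A} and \eqref{eq:symbol} yield
\[
 |A\zeta|^2\leq g_1\frac{\rho^2}{p^2}\max_cN\zeta_c^2\leq\frac{g_1u}\kappa\,G(u).
\]

Transporting $\nu$ by the normal connection shows that $d\Pi=d\psi_\rho\circ(I-A)^{-1}$ on tangent vectors. On normal vectors, $d\Pi=d\psi_\rho(\zeta)\,d\rho$. Therefore
\[
 J^2=\frac{(\det d\psi_\rho)^2}{\det(I-A)^2}\bigl(1+|(I-A)\zeta|^2\bigr).
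\]
Since $A\zeta\perp\zeta$, the last factor is at most
\[
 \bigl(1+(1+g_1u/\kappa)G(u)\bigr)\prod_{a<q}\bigl(1+G(u_a)\bigr).
\]
Together with \eqref{eq:detpsi}, this proves \eqref{eq:J}.

We claim that the preimage under $\Pi$ of a compact subset of $L^\circ$ is closed in $M_d(\F)^N$. Let $x_j+\nu_j$ be a convergent sequence in such a preimage. Since $x_j\perp\nu_j$, both sequences are bounded. The positive eigenvalues $t_a$ and the gaps between them are bounded below, since they dominate those of the $t_a'$. Also $h(u)=(t_q'-t_d)/(t_q-t_d)$ is bounded below. So a subsequence of $(x_j,\nu_j)$ converges to a point with $x\in L^\circ$ and $u<1$, which proves the claim.

Now let $B$ and $Z$ be as in \eqref{eq:min}, and write $Z=\partial S$ with $S$ a compactly supported integral chain. Regard all three as chains in the open set $U$. By the claim, $\Pi$ is proper on their supports. We have $\Pi_\#S=0$ for dimensional reasons, so $\Pi_\#Z=0$ and $\Pi_\#([B]+Z)=[B\cap L^\circ]$. If $J\leq1$, the area formula shows that $\Pi_\#$ does not increase mass, and \eqref{eq:min} follows.
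\end{proof}

To bound the determinant in \eqref{eq:J}, put
\[
 \varphi(\theta)=-\log(1-\theta)-\theta,\qquad\chi(\theta)=2\varphi(\theta)/\theta^2.
\]
The function $\chi(\theta)=2\int_0^1t(1-t\theta)^{-1}dt$ is increasing on $(-\infty,1)$. Since $\Tr A=0$ by Lemma~\ref{lem:tangent}, summing over the eigenvalues of $A$ gives
\begin{equation}\label{eq:logdet}
 -2\log\det(I-A)\leq\chi(\theta)|A|^2\qquad\text{whenever }\|A\|\leq\theta<1.
\end{equation}

\section{Proofs of minimization}\label{sec:proofs}

\subsection{A calibration in complex corank one}

The stratum $L^d_\C$ is calibrated by \cite[Theorem 1.1]{KM}. We construct a calibration for $L^{d-1}_\C$. Let $\Omega$ be the standard holomorphic volume form on $M_d(\C)^N$, and let $E^k_{ab}$ be the matrix unit in layer $k$. Define a constant form of degree $N(d^2-1)$ by
\[
 \Phi=\sum_{a_1,\ldots,a_N=1}^d\Omega\bigl(E^1_{a_1a_0},E^2_{a_2a_1},\ldots,E^N_{a_Na_{N-1}},\,\cdot\,\bigr),\qquad a_0=a_N.
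\]
It is dual to $\Tr(dW_N\wedge\cdots\wedge dW_1)$, and it is invariant under $W_k\mapsto V_kW_kV_{k-1}^*$.

\begin{proposition}\label{prop:calibration}
For every $\theta$, the form $\operatorname{Re}(e^{-i\theta}\Phi)$ has comass at most one. For a suitable $\theta$, it calibrates $L^{d-1}_\C$.
\end{proposition}

\begin{proof}
As for the special Lagrangian form \cite{HL}, the bound rests on Hadamard's inequality. Evaluate $\Phi$ on real-orthonormal vectors. We may assume that they are independent over $\C$. Let $f_1,\ldots,f_N$ be a unitary basis of the complex linear functionals that annihilate them. The value of $\Phi$ is
\[
 c\sum_{a_1,\ldots,a_N}\det\bigl(f_j(E^k_{a_ka_{k-1}})\bigr)_{j,k},\qquad|c|\leq1.
\]
Define nonnegative matrices $C_k$ by $(C_k)_{ab}^2=\sum_j|f_j(E^k_{ab})|^2$. Then $\sum_k|C_k|^2=N$. Bounding each determinant by the product of the lengths of its columns, we find that the value has modulus at most
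\[
 \Tr(C_N\cdots C_1)\leq\prod_k|C_k|\leq\Bigl(\frac1N\sum_k|C_k|^2\Bigr)^{N/2}=1.
\]

At $x=\Delta(P)\in L^{d-1}_\C$, all tangent vectors have vanishing $dd$ entries. So only the term with every $a_k=d$ contributes. Up to sign, this term is the product of the holomorphic volume forms of the upper left blocks and of the off-diagonal blocks. The plane $T_0\oplus T_1$ is tangent to the full-rank stratum of width $d-1$, so by \cite[Theorem 1.1]{KM} it is Lagrangian with a phase independent of $P$. The plane $T_2$ is Lagrangian in the off-diagonal blocks and does not depend on $P$. Hence, for one fixed $\theta$, the form $e^{-i\theta}\Phi$ restricts to a real form of unit length at every $\Delta(P)$. By invariance, it does so on all of $L^{d-1}_\C$.
\end{proof}

\subsection{Corank at least two}

\begin{proposition}\label{prop:two}
Let $N\geq3$ and $s\geq2$. With $\gamma=1$ and $\kappa=\beta(N+1)/2$, we have $\kappa>R$ and $J\leq1$.
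\end{proposition}

\begin{proof}
We use four numerical bounds:
\begin{equation}\label{eq:numbers}
 R\leq\frac{11}{18}\kappa,\qquad g_0+g_1\leq\frac{N+1}4,\qquad g_1\leq\frac{N+1}{12},\qquad\cos^2\frac\pi N\leq\frac{N+1}8.
\end{equation}
It suffices to check the first for $\beta=1$. Then $R=\frac{11}9$ for $N=3$ and $R=\frac{35}{24}$ for $N=4$. For $N\geq5$ we have $R\leq\frac{4N+15}{18}-\frac1N$, and the claim reduces to $3N+36/N\geq19$. The other three bounds are checked directly for $N\leq6$, and follow from \eqref{eq:g} and $\cos^2\leq1$ for $N\geq7$.

Proposition~\ref{prop:curv} and \eqref{eq:opnorm} now give
\begin{equation}\label{eq:Abound}
 |A|^2\leq\Bigl(\frac s4+\beta-1\Bigr)u+\sum_{a<r}u_a,\qquad\|A\|\leq\theta:=\sqrt{11u/18}.
\end{equation}
Put $\ell(u)=-\log(1-u)$ and $\chi=\chi(\theta)$. Then
\begin{equation}\label{eq:chi}
 \chi\leq\tfrac83,\qquad\chi u\leq\ell(u)+\tfrac13u.
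\end{equation}
The first holds because $\chi(\sqrt{11/18})<2.5$. Both sides of the second vanish at $\theta=0$, and comparing their derivatives in $\theta$ reduces it to $11-44\theta+36\theta^2+18\theta^3\geq0$. Since $\theta^3\geq\frac34\theta-\frac14$, this follows from the positivity of $36\theta^2-\frac{61}2\theta+\frac{13}2$.

Next, for $0\leq v<1$ and $0\leq\delta\leq g_1v/\kappa$, we claim that
\begin{equation}\label{eq:Fbound}
 \log F(v,\delta)+(\beta-1)\bigl(\ell(v)+\tfrac13v\bigr)\leq\tfrac43v-(2s-2)\ell(v).
\end{equation}
Note that $\frac13\leq\varepsilon<1$ and $4\kappa/N=\beta(3-\varepsilon)$. Over $\R$, we have $2e=2s-1-\varepsilon$ and $\delta\leq v/6$. The bracket in $F$ is at most
\[
 1+3(1-\varepsilon)v+\bigl(\varepsilon^2+\tfrac49\bigr)v^2
 \leq1+\bigl(\tfrac73-\varepsilon\bigr)v+\tfrac89v^2\leq\exp\bigl((\tfrac73-\varepsilon)v\bigr),
\]
because $\max(\varepsilon^2-\frac49,0)\leq2\varepsilon-\frac23$. As $\ell(v)\geq v$, this gives \eqref{eq:Fbound}. Over $\C$, we have $2e=4s$ and $\delta\leq1/12$, so the bracket is at most $1+6v$. Then \eqref{eq:Fbound} reduces to $5v\leq(2s+1)\ell(v)$, which holds for $s\geq2$.

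In particular, $F(v,0)\leq e^{-2v/3}$. Also $\sigma(v)^2\leq e^{-2v/3}$. Insert these bounds in \eqref{eq:J}, and use \eqref{eq:logdet} and \eqref{eq:Abound}--\eqref{eq:Fbound}. We obtain
\[
 \log J^2\leq\frac s4\chi u+\frac43u-(2s-2)\ell(u)+\sum_{j=1}^{r-1}\Bigl(\chi-\frac23(j+1)\Bigr)u_{r-j}.
\]
Since $\chi\leq\frac83$, only the terms $j=1,2$ can be positive, and their sum is at most
\[
 \tfrac32\max\bigl(\chi-\tfrac43,0\bigr)u\leq\tfrac32(\ell(u)-u).
\]
A final use of \eqref{eq:chi} gives
\[
 \log J^2\leq(s-2)\Bigl(\frac u{12}-\frac74\ell(u)\Bigr)\leq0.\qedhere
\]
\end{proof}

\subsection{Deep real networks}

\begin{proposition}\label{prop:deep}
Let $\F=\R$ and $s\leq1$. Take $\gamma=3/2$ and $\kappa=N/4$. There is an absolute constant $N_0$ such that $\kappa>R$ and $J\leq1$ for all $N\geq N_0$.
\end{proposition}

\begin{proof}
Put $\bar u=\sum_{a<q}u_a$. We have $\frac23+\frac2{\pi^2}<0.87$ and $\frac4{\pi^2}<0.41$. By Propositions~\ref{prop:reach} and~\ref{prop:sharp} and by \eqref{eq:g}, we can choose $N_0\geq300$, independent of $d$, so that for $N\geq N_0$,
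\[
 R\leq0.87\kappa,\qquad|A|^2\leq0.41(u+\bar u),\qquad g_1\leq\kappa/9.
\]
Since $(1-\varepsilon v)^2\leq(1-v)^2+6v/N$,
\begin{equation}\label{eq:Fdeep}
 F(v,\delta)\leq1-\tfrac34v+\tfrac34v^2-v^3+\tfrac94\delta v(1-v)+0.02v.
\end{equation}
The minimum of $\frac34-\frac34v+v^2$ is $\frac{39}{64}$, so $F(v,0)\leq e^{-0.58v}$. Also $\sigma(v)^2\leq e^{-2.98v}$. Hence \eqref{eq:J} gives
\begin{equation}\label{eq:Jdeep}
 \log J^2\leq-2\log\det(I-A)+\log F(u,u/9)-3.5\,\bar u.
\end{equation}

We claim that
\begin{equation}\label{eq:bottom}
 \log F(u,u/9)\leq-2\varphi(\sqrt{0.41u}).
\end{equation}
The Taylor coefficients of $e^{-2\varphi(\theta)}=(1-\theta)^2e^{2\theta}$ are $2^{n-2}(n-1)(n-4)/n!$. So this function is at least $1-\theta^2-\frac23\theta^3$ for $\theta\geq0$. With $\theta^2=0.41u$ and $\sqrt u\leq\frac13+\frac34u$, it is at least $1-0.47u-0.135u^2$. On the other hand, \eqref{eq:Fdeep} gives $F(u,u/9)\leq1-0.73u+u^2-1.25u^3$. The difference is
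\[
 u\,(0.26-1.135u+1.25u^2)\geq0,
\]
since $1.135^2<1.3$. This proves \eqref{eq:bottom}.

We have $\chi(\sqrt{0.87})<4.1$. If $\bar u\geq u$, then \eqref{eq:opnorm} and \eqref{eq:logdet} give
\[
 -2\log\det(I-A)\leq4.1\cdot0.82\,\bar u\leq3.5\,\bar u,
\]
and $J\leq1$ follows from \eqref{eq:Jdeep} and \eqref{eq:bottom}.

If $\bar u\leq u$, we apply \eqref{eq:logdet} with $\theta^2=0.41(u+\bar u)$, which is allowed because $\|A\|\leq|A|$. Then
\[
 \log J^2\leq2\varphi\bigl(\sqrt{0.41(u+\bar u)}\bigr)-2\varphi\bigl(\sqrt{0.41u}\bigr)-3.5\,\bar u.
\]
The right side is convex in $\bar u$, since $\varphi(\theta)=\sum_{n\geq2}\theta^n/n$. It vanishes at $\bar u=0$, and at $\bar u=u$ it is at most $(4.1\cdot0.82-3.5)u\leq0$. Hence $J\leq1$ in this case too.
\end{proof}

\section{Closures}\label{sec:closures}

By compactness of the unitary group, taking the closure of $L^r_\F$ amounts to allowing $p_a\geq0$ in \eqref{eq:coords}. Thus $\cC^r_\F\setminus L^r_\F=\cC^{r-1}_\F$, where $\cC^0_\F=\{0\}$. Counting parameters as in Lemma~\ref{lem:tangent} gives
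\[
 m_r:=\dim L^r_\F=r+(\beta-1)(N-1)r+\beta N\Bigl(\binom r2+r(d-r)\Bigr),
\]
and therefore
\[
 m_r-m_{r-1}=1+(\beta-1)(N-1)+\beta N(d-r).
\]
This is at least two unless $\F=\R$ and $r=d$.

\begin{lemma}\label{lem:cycle}
Unless $\F=\R$ and $r=d$, integration over $L^r_\F$ defines a locally integral cycle over $\Z_2$ with support $\cC^r_\F$. If $L^r_\F$ is oriented, it defines one over $\Z$.
\end{lemma}

\begin{proof}
The sets $\cC^r_\F$ are semialgebraic, and bounded semialgebraic sets have finite measure in their own dimension \cite[3.4.8]{Fe69}. Triangulate the intersection of $\cC^r_\F$ with a closed ball, compatibly with $\cC^{r-1}_\F$ and the boundary sphere \cite[Theorem 9.2.1]{BCR}. Since $m_{r-1}\leq m_r-2$, every open $(m_r-1)$-simplex inside the ball lies in the manifold $L^r_\F$. It is therefore a face of exactly two top simplices, and their boundaries cancel along it.
\end{proof}

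\begin{proof}[Proof of Theorems~\ref{thm:complex}, \ref{thm:real} and~\ref{thm:deep}]
By \cite[\S2]{KM}, a full-rank stratum is the product of a convex cone and a compact Lie group, and so is orientable. The manifold $L^r_\C$ is a bundle with such a fiber over a simply connected base. Hence it is orientable as well.

Inequality \eqref{eq:min} holds for $L^d_\C$ by \cite[Theorem 1.1]{KM}, and for $L^{d-1}_\C$ by Proposition~\ref{prop:calibration}. In both cases it comes from a constant calibration. In corank at least two, over either field, it follows from Propositions~\ref{prop:criterion} and~\ref{prop:two}. For $L^{d-1}_\R$ and for the components of $L^d_\R$, it follows from Propositions~\ref{prop:criterion} and~\ref{prop:deep} when $N\geq N_0$. Lemma~\ref{lem:cycle} then gives the statements about the closures.
\end{proof}

\end{document}
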